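# Black-box complexity: Limits to the advantages of memory under a hidden shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box algorithms with memory size two can be exponentially faster than those with memory size one. This article shows that this never happens when the task is to optimize an unknown XOR-shift of a known function on $n$ bits. If such a class has unrestricted black-box complexity at most $m$, then memory size one needs only $O(mn)$ expected queries, even without a step counter. With a step counter and for $n\le m\le 2^{\sqrt n}$, the worst case over all such classes is $\Theta(mn/\log m)$. It is attained by classes that memory size two optimizes within $m$ queries.

*Keywords:* Analysis of algorithms, Black-box complexity, Randomized algorithms, Symmetry

## 1. Introduction

The black-box complexity of a class of functions is the number of evaluations needed to hit an optimum of an unknown member. Droste, Jansen, and Wegener [6] proposed to study it also for algorithms that keep only a few evaluated elements, as evolutionary algorithms do. A standard way to obtain a class from a single function $f:\{0,1\}^n\to\mathbb N$ is to hide a shift. This gives the *shift class*
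$$F_f:=\{x\mapsto f(x\oplus z)\mid z\in\{0,1\}^n\}.$$

For the best-known shift class, memory is asymptotically useless. Doerr and Winzen [2] optimize OneMax with one stored element in the optimal $O(n/\log n)$ queries, and Doerr and Lengler [5] treat it under further restrictions. Their encodings use parts of the bit string as storage and depend on the structure of OneMax. See [3] for a survey.

For general classes, memory is indispensable. Storch [13] constructed classes that are easy with two stored elements and exponentially hard with one. Lower bounds for larger populations, in a model with prescribed variation operators, appear in [1].

We ask whether an exponential gap can occur for a shift class, and how large the gap for a shift class can be. To our knowledge this has not been considered before. The answer is that symmetry alone excludes an exponential gap. For *every* $f$, memory size one loses at most a factor $O(n)$ on $F_f$ against unrestricted memory, even without a step counter. In Storch's model, which has a step counter, we determine the worst case. Among shift classes of unrestricted complexity at most $m$, where $n\le m\le2^{\sqrt n}$, the largest memory-less complexity is $\Theta(mn/\log m)$.

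As usual, only queries are counted. Our algorithms depend on the class and need not be computationally efficient. For particular classes such as OneMax, tailored algorithms are faster.

Section 2 proves the upper bounds, for any transitive symmetry group. Section 3 proves the matching lower bound, on classes that are easy already for memory size two. Section 4 shows that the exponential gap returns when a permutation of the bits is hidden as well. We begin with the model in Section 1.1, two known tools in Section 1.2, and the consequences of symmetry for decision trees in Section 1.3.

### 1.1. Black-box optimization and symmetry

Let $F$ be a finite class of functions $S\to\mathbb N$ on a finite set $S$. The functions are to be maximized. We use the model of [13].

> **Algorithm 1** (memory size $k$). The population is initially empty. In step $t=1,2,\dots$, draw an offspring $x$ from a distribution that depends only on $t$ and the population, and query $f(x)$. Knowing $t$, the population, and the new pair $(x,f(x))$, retain at most $k$ of these pairs as the next population.

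An algorithm with $k=1$ is *memory-less*. It works *without step counter* if its decisions do not depend on $t$, which is the model of [2]. An algorithm *optimizes* $f$ when it queries a maximum of $f$. Let $T_k(F)$ be the infimum, over algorithms with memory size $k$, of the worst-case expected number of steps until this happens. Thus $T_\infty(F)$ is the unrestricted black-box complexity. We write $\log$ for $\log_2$.

We call $F$ *transitive* if there is a transitive permutation group $\Gamma$ on $S$ with $f\circ\gamma\in F$ for all $f\in F$ and $\gamma\in\Gamma$. We put
$$\lambda:=\max\{1,|F|/|S|\}.$$
Every shift class is transitive with $\lambda=1$.

### 1.2. Methods for the proofs

Fixing the random choices of every step turns Algorithm 1 into a deterministic algorithm with step counter and the same memory size, see [4, 13]. By Yao's principle [15], a lower bound for all such deterministic algorithms on a random member of $F$ is therefore a lower bound on $T_k(F)$.

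Besides Hall's theorem and Chernoff's bound, we use the following inequality.

**Theorem 1** (McDiarmid [8]). *Let $X$ be a function of independent random variables such that changing the $i$th variable changes $X$ by at most $c_i$. Then $\Pr[|X-\mathrm EX|>\varepsilon]\le2\exp(-2\varepsilon^2/\sum_ic_i^2)$.*

### 1.3. Balanced decision trees and useful elements

Symmetry enters our upper bounds only through the next lemma, which says that no element has to be queried for many functions. Averaging an algorithm over the symmetry group is known from Rowe and Vose [11].

**Lemma 2.** *Let $F$ be transitive and let $m\ge\lfloor2T_\infty(F)\rfloor$ be an integer. There is a random decision tree $r$ of depth at most $m$, without repeated queries on a path, that optimizes each $f\in F$ with probability at least $1/2$. Moreover, the probability $\nu(x,f)$ that $r$ queries $x$ on $f$ satisfies*
$$\sum_{x\in S}\nu(x,f)\le m\quad\text{for all }f,\qquad\sum_{f\in F}\nu(x,f)\le\lambda m\quad\text{for all }x.\tag{1}$$

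**Proof.** Take an algorithm with expected time below $(m+1)/2$ on every $f$. Stop it after $m$ steps and omit repeated queries. By Markov's inequality it succeeds with probability at least $1/2$. Let $\nu_0$ denote its query probabilities.

Now choose $\gamma\in\Gamma$ uniformly and run this algorithm on $f\circ\gamma$, querying $\gamma(y)$ whenever it asks for $y$. The depth and the success guarantee are preserved. The map $f\mapsto f\circ\gamma$ permutes $F$, and $\gamma^{-1}(x)$ is uniform on $S$. Hence
$$\sum_f\nu(x,f)=\frac1{|S|}\sum_y\sum_f\nu_0(y,f)\le\lambda m.\qquad\square$$

Fix such $m$ and $r$. For nonempty $Z\subseteq F$ let $\nu(x,Z):=\sum_{g\in Z}\nu(x,g)$ and
$$Z[x,a]:=\{g\in Z\mid g(x)=a\text{ and }x\text{ is not optimal for }g\}.$$
Fix an answer $a(x,Z)$ that maximizes $|Z[x,a]|$, and put
$$\delta(x,Z):=1-\frac{|Z[x,a(x,Z)]|}{|Z|}.$$
Whatever the answer, querying $x$ removes at least the fraction $\delta(x,Z)$ of the candidates $Z$. We call $x$ *useful* for $Z$ if $\delta(x,Z)\ge1/(8m)$.

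Following the halving arguments of Moshkov [9] and Hegedűs [7], we run a tree on the most frequent answers. Start at the root with $Z_0:=Z$. If the current node queries $x_i$, put $Z_i:=Z_{i-1}[x_i,a(x_i,Z)]$ and follow the answer $a(x_i,Z)$. Stop at a leaf or when $Z_i$ is empty. We call $x_1,\dots,x_k$ the *plurality path* of the tree for $Z$. The tree queries $x_i$ on every member of $Z_{i-1}$, and it optimizes no member of $Z_k$.

**Lemma 3.** *For every nonempty $Z\subseteq F$,*
$$\sum_{x\text{ useful for }Z}\nu(x,Z)\,\delta(x,Z)\ge|Z|/8.$$

**Proof.** Fix a tree that optimizes the fraction $\sigma$ of $Z$, and let $u_i:=|Z_i|/|Z|$ along its plurality path. Then $\delta(x_i,Z)\ge u_{i-1}-u_i$ and $u_k\le1-\sigma$. Therefore
$$\sum_iu_{i-1}\delta(x_i,Z)\ge\sum_i\frac{u_{i-1}^2-u_i^2}2=\frac{1-u_k^2}2\ge\frac\sigma2.$$
Averaging over $r$ gives $\sum_{x\in S}\nu(x,Z)\delta(x,Z)\ge|Z|/4$. By (1), the elements that are not useful contribute at most $m|Z|/(8m)$. $\square$

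## 2. Memory-less vs. memory-unrestricted black-box algorithms

A memory-less algorithm that stores an answer must give up its previous element. So each element it keeps has to be informative and also has to identify everything learned before. We show that both demands can be met at once.

### 2.1. Without step counter

We label each element in advance with a function from $F$. An element may be queried only while its label is consistent with all answers so far. Those answers can then be recovered by replaying the run on the label. The labels are distributed so that the choice of queries resembles Thompson sampling [14].

**Theorem 4.** *Every transitive class $F$ has a memory-less algorithm without step counter that optimizes each $f\in F$ within an expected number of at most*
$$80\,\lambda\,T_\infty(F)\,(\ln|F|+2)$$
*steps. For a shift class on $n$ bits this is $O(n\,T_\infty(F))$.*

**Proof.** Put $m:=\lfloor2T_\infty(F)\rfloor$, $R:=2|F|$, and $L:=32\lambda m(\ln|F|+2)$. Give each $x\in S$ a uniform round $\tau_x\in\{1,\dots,R\}$ and a label $g_x\in F\cup\{\bot\}$ with
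$$\Pr[g_x=g]=\frac{\nu(x,g)}{\lambda m}\qquad(g\in F).$$
This is possible by (1). All choices are independent. Consider the following procedure, for now with unrestricted memory.

> **Algorithm 2** (scan). Let $Z^0:=F$. In round $j=1,\dots,R$, call $x$ *eligible* if $\tau_x=j$, $g_x\in Z^{j-1}$, and $x$ is useful for $Z^{j-1}$. If no element is eligible, make no query and put $Z^j:=Z^{j-1}$. Otherwise query the eligible $x$ with the largest $\delta(x,Z^{j-1})$, breaking ties by a fixed order, and put $Z^j:=Z^{j-1}[x,f(x)]$.

As long as $f$ has not been optimized, it belongs to the current set. Every query multiplies the size of this set by at most $1-1/(8m)$. So at most $8m\ln|F|+1$ queries are made until $f$ is optimized or the scan ends.

*Few candidates remain.* We claim that the rounds and labels can be fixed so that, for every $f$, the scan optimizes $f$ or ends with $|Z^R|\le L$. We may assume $L<|F|$.

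Fix $f$ and condition on the outcomes of rounds $1,\dots,j-1$, that is, on which element, if any, was queried in each of them. This determines $Z^0,\dots,Z^{j-1}$. Write $Z:=Z^{j-1}$ and suppose that $f\in Z$.

The conditioning says that certain elements were eligible in certain rounds and that certain others were not. It is thus an intersection of conditions on the individual pairs $(\tau_x,g_x)$, and these pairs remain independent. An element $x$ that is useful for $Z$ has not been queried, since otherwise $\delta(x,Z)=0$. Its conditions only forbid eligibility in earlier rounds, so they hold whenever $\tau_x=j$. Hence the useful elements are eligible in round $j$ independently, with probabilities at least
$$p_x:=\frac{\nu(x,Z)}{\lambda mR}.$$

Let $\delta_j$ be the largest $\delta(x,Z)$ of an eligible element, or $0$ if there is none. Lowering the probabilities to $p_x$ can only decrease its expectation. By (1) we have $\sum_xp_x\le1/2$. With all indices ranging over useful elements, Lemma 3 shows that the conditional expectation of $\delta_j$ is at least
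$$\sum_x\delta(x,Z)\,p_x\prod_{y\ne x}(1-p_y)\ge\frac{|Z|}{16\lambda mR}.$$

Define $X_j:=L\delta_j/|Z^{j-1}|$ if $f\in Z^{j-1}$ and $|Z^{j-1}|>L$, and $X_j:=1$ otherwise. Then $X_j\in[0,1]$, and its conditional expectation is at least $L/(16\lambda mR)$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$\mathrm E\exp\Big(-\sum_jX_j\Big)\le\exp\Big(-\frac L{32\lambda m}\Big)=\frac1{e^2|F|}.$$

Suppose that $f\in Z^R$ and $|Z^R|>L$. From $|Z^j|\le(1-\delta_j)|Z^{j-1}|$ we get $X_j\le L/|Z^j|-L/|Z^{j-1}|$ for all $j$, and so $\sum_jX_j<1$. By Markov's inequality this has probability at most $1/(e|F|)$. A union bound over $f$ proves the claim. Fix rounds and labels accordingly.

*One stored element suffices.* Suppose the population is $(x,f(x))$, where $x$ is the latest query of the scan. It was made in round $j=\tau_x$, and $g_x\in Z^{j-1}$. So $g_x$ agrees with $f$ on all earlier queries, and the scans on $f$ and on $g_x$ coincide before round $j$. The algorithm computes $Z^{j-1}$ by simulating the scan on the known function $g_x$. From $f(x)$ it obtains $Z^j$, and hence the next query of the scan. It makes this query and keeps the offspring. The empty population stands for the start of the scan.

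If the scan has no further query, the algorithm knows $Z^R$. It then queries an optimum of a uniformly chosen member of $Z^R$ and leaves its population unchanged. This succeeds after at most $L$ steps in expectation. The total is at most $8m\ln|F|+1+L\le40\lambda m(\ln|F|+2)$. $\square$

### 2.2. With step counter

Halving arguments for exact learning save a logarithmic factor by following a whole plurality path [7, 9]. We obtain this saving with one stored element. Since a random seed cannot be stored for free, we use only a few seeds, in the spirit of Newman [10], and encode the seed in the query as well.

**Theorem 5.** *Let $F$ be transitive with $2\le|F|\le|S|$, and let $m\ge\max\{2,T_\infty(F)\}$. Then*
$$T_1(F)=O\Big(\frac{m\log|F|}{\log m}+m\log m\Big).$$

**Proof.** After increasing $m$ by a bounded factor, we may assume that it is an integer with $m\ge\max\{2^{18},2T_\infty(F)\}$. If $|S|\le m$, we enumerate $S$. So let $|S|>m$, and put
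$$K:=\lceil128\ln m\rceil\le m/2,\qquad d:=\lceil\log|F|/\log m\rceil.$$

*The decision graph.* We construct a layered decision graph with $K$ separate components, called *copies*. Each node carries a query and a set $Z\subseteq F$. The root of each copy carries $F$. An *active* node with query $x$ has one child for each nonempty set $Z[x,a]$. An *idle* node ignores the answer and has one child, which carries $Z$ again.

When a level is created, we repeatedly merge two of its nodes in the same copy if both carry fewer than $4Km$ functions. The merged node carries the union, which has size below $8Km$. Within a copy and a level, the sets are disjoint. Each $f$ lies in the set of the node it reaches, unless it has already been optimized. A level has at most $K+|F|/(4m)\le|S|$ nodes.

We shall give the active nodes of a level distinct queries. The idle nodes then receive distinct unused elements. So the level and the last query identify a node, and the last answer identifies the outgoing edge. Hence a memory-less algorithm with step counter can follow the graph from any root.

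*First phase.* Call $Z$ *large* if $|Z|\ge m^7$. Merging never creates a large set. For large $Z$, let $Q(Z,r)$ consist of those elements $x_i$ on the plurality path of $r$ for which $Z_{i-1}$ is large. Then
$$\Pr_r[x\in Q(Z,r)]\le\nu(x,Z)/m^7.\tag{2}$$
Call $r$ *sharp* for $Z$ if some $x\in Q(Z,r)$ has $\delta(x,Z)\ge m^{-1/2}$. Call $Z$ *sharp* if $r$ is sharp for it with probability at least $1/4$.

The phase consists of $52d$ epochs of $2m$ levels each. An epoch is constructed as follows, with independent draws.

- On each of its first $m$ levels, every node with a large sharp set $Z$ draws $r$ conditioned on being sharp. It *claims* the first $x\in Q(Z,r)$ with $\delta(x,Z)\ge m^{-1/2}$.
- On level $m+1$, every node with a large set $Z$ that is not sharp draws $r$ and claims all of $Q(Z,r)$.

A claim is granted if it is disjoint from all other claims made on that level, in all copies. A node with a granted claim of the first kind queries the claimed element. A granted claim of the second kind is executed on consecutive levels: the node with set $Z_{i-1}$ queries $x_i$, for each $x_i\in Q(Z,r)$. All other nodes are idle.

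By (1) and (2), a given element is claimed on a given level with probability at most $4Km/m^7$. Condition on the earlier levels and on the draw of one node. Its claim has at most $m$ elements, so it is refused with probability at most $4K/m^5\le4/m^4$.

Fix $f$. A copy is *open* while $f$ lies in one of its large sets. An epoch is *good* for an open copy if afterwards the copy is not open, or the set containing $f$ has shrunk by a factor of at least $\sqrt m$. Each copy has at most $2d+1\le3d$ good epochs. An epoch *fails* if it starts with at least $K/2$ open copies and is good for fewer than $K/16$ of them. We show that, given any past, an epoch fails with probability at most $1/m$.

Call an initially open copy *lucky* if, on level $m+1$, no node containing $f$ draws a tree, or the tree drawn optimizes $f$ and is not sharp. Given the first $m$ levels, the copies are lucky independently, each with probability at least $1/2-1/4$. By Chernoff's bound, among at least $K/2$ copies fewer than $K/16$ are lucky with probability at most $e^{-K/64}\le m^{-2}$.

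Nodes containing $f$ make at most $K(m+1)\le2m^2$ claims in the epoch. So one of these claims is refused with probability at most $8m^{-2}$. If none is refused, the epoch is good for every lucky copy:

- Suppose no tree is drawn on level $m+1$ and the copy is still open. Then its set containing $f$ is sharp. It was sharp on all the first $m$ levels, because a large set that is not sharp stays unchanged there. So its size has been multiplied by at most $(1-m^{-1/2})^m\le m^{-1/2}$.
- Suppose the node with set $Z$ draws a tree $r$ that optimizes $f$ and is not sharp. If $f\in Z_{i-1}\setminus Z_i$ for some $x_i\in Q(Z,r)$, then $f$ is optimized or enters a set of size at most $\delta(x_i,Z)|Z|<|Z|/\sqrt m$. A later merge leaves the copy not open. If there is no such $i$, then $Q(Z,r)$ is not the whole plurality path, because $r$ optimizes $f$. So $f$ reaches a set that is not large.

The failure probability is therefore at most $9m^{-2}\le1/m$.

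If at least $K/2$ copies are open after the phase, then at most $3dK/(K/16)=48d$ epochs did not fail. So at least $4d$ epochs failed. This has probability at most $2^{52d}m^{-4d}<m^{-d}\le1/|F|$. We can thus fix the draws so that, for every $f$, more than half of the copies are not open after the first phase.

*Second phase.* On each of the next $\lceil56m\ln m\rceil$ levels, the nodes with $|Z|\ge8Km$ are active. Consider any family $\mathcal N$ of these nodes, and let $U$ be the set of elements useful for at least one of them. Lemma 3 and (1) give
$$Km|\mathcal N|\le\sum_{Z\in\mathcal N}|Z|/8\le\sum_{x\in U}\sum_{Z\in\mathcal N}\nu(x,Z)\le Km|U|.$$
By Hall's theorem, the active nodes can be given distinct useful queries. We have $(1-1/(8m))^{56m\ln m}\le m^{-7}$. So in every copy that was not open, $f$ is optimized or ends in a set of size below $8Km$.

*The algorithm.* Choose a root uniformly and follow the graph. Then keep the last pair, which identifies the final set, for $8Km$ steps. Use the step counter to query one optimum of each of the first $8Km$ members of that set. Then start again. Each attempt succeeds with probability at least $1/2$ and takes $O(dm+m\log m)$ steps. $\square$

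## 3. Memory size one vs. memory size two

We now define shift classes that are easy for memory size two and on which the term $mn/\log m$ cannot be improved.

**Theorem 6.** *For all sufficiently large $n$ and $n\le m\le2^{n/30}$, there is a function $f:\{0,1\}^n\to\mathbb N$ with*
$$T_2(F_f)\le m\qquad\text{and}\qquad T_1(F_f)=\Omega(mn/\log m).$$
*The upper bound is achieved deterministically and without step counter.*

The search space is divided into blocks. Most blocks contain 21 marked elements, whose arrangement tells where the optimum is revealed. Memory size two can decode a single block. Memory size one cannot, and it has to collect information on the shift from many blocks.

### 3.1. The function class

Let $q$ be the power of two in $(m/8,m/4]$. Write $\{0,1\}^n=V\times B\times W$, where the factors consist of the strings of $\log q$, $3\log q$, and $n-4\log q$ bits. The *block* $(\beta,w)$ is $V\times\{\beta\}\times\{w\}$. Put
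$$c:=21,\qquad t:=\Big\lfloor\frac{qn}{400c^2\log q}\Big\rfloor\le q^2.$$

Let $\mathcal C$ be the family of $c$-element subsets of $V$. A block *carries* $C\in\mathcal C$ if its values are $1$ on $C$ and $0$ elsewhere. Since $c$ is odd, no nonzero translation of $V$ fixes a member of $\mathcal C$. So $\mathcal C$ splits into $M=\binom qc/q=\Theta(q^{20})$ translation orbits of equal size.

Fix a deterministic memory-less algorithm, a block, all values outside the block, and a set of target elements outside the block. Let $\varphi(C)=1$ if the algorithm queries a target within $t$ steps when the block carries $C$, and $\varphi(C)=0$ otherwise. We call every function $\varphi:\mathcal C\to\{0,1\}$ that arises in this way a *test*.

**Lemma 7.** *There are at most $\exp(O(q^5\log q))$ tests.*

**Proof.** Consider the $t(2q+1)$ states $(s,P)$, where $0\le s<t$ is the number of completed steps and the population $P$ is empty or consists of an element of the block with a value in $\{0,1\}$.

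From each such state, run the algorithm up to step $t$, but force it to keep its old population whenever it queries the block. For each step, record whether the query is a target, another outside element, or an element of the block. In the last case, also record its position in $V$ and, for both possible answers, whether the algorithm would really keep, replace, or empty its population. There are $9q+2$ possible records per step.

These lists determine $\varphi(C)$. Start with the list of $(0,\emptyset)$. Follow the current list until a query in the block, answered according to $C$, replaces or empties the population. Then continue with the list of the resulting state. Hence there are at most $(9q+2)^{t^2(2q+1)}$ tests. $\square$

**Lemma 8.** *There is a translation-invariant surjection $\chi:\mathcal C\to B$ such that, for all tests $\varphi$ and all $\beta\in B$, the averages of $\varphi$ over $\chi^{-1}(\beta)$ and over $\mathcal C$ differ by at most $q^{-3}$.*

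**Proof.** Assign independent uniform values in $B$ to the orbits. Fix $\beta$, and let $\varphi$ be a test or the constant $1$. Let $\bar\varphi$ be the average of $\varphi$ over $\mathcal C$, and let $X_\varphi$ be the average of $\varphi(C)\mathbf 1[\chi(C)=\beta]$. Then $\mathrm EX_\varphi=\bar\varphi q^{-3}$.

By Theorem 1, a deviation above $\varepsilon:=q^{-6}/4$ has probability at most $2e^{-2M\varepsilon^2}=\exp(-\Omega(q^8))$. By Lemma 7, some $\chi$ avoids all these deviations for all $\beta$. For this $\chi$ we have $X_1\ge q^{-3}/2$ and $|X_\varphi/X_1-\bar\varphi|\le2\varepsilon/X_1\le q^{-3}$. $\square$

Fix such a $\chi$. We define $f$ at random. Each block $(\beta,w)$ with $\beta\ne0$ carries an independent uniform set $C_{\beta,w}\in\chi^{-1}(\beta)$. The elements with $\beta=0$ receive fixed, pairwise distinct values of at least $2$.

For $b\in B$ and $u\in W$, let $f_{b,u}(x):=f(x\oplus(0,b,u))$. Its optimum lies in $Y_b:=V\times\{b\}\times W$. We compare it with the random function $G_b$ in which each block $(\beta,w)$ with $\beta\ne b$ carries an independent uniform member of $\chi^{-1}(\beta\oplus b)$. The values of $G_b$ on $Y_b$ will not matter. A *pattern* for $b$ prescribes values in $\{0,1\}$ for at most $t$ elements outside $Y_b$.

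**Lemma 9.** *The function $f$ can be fixed so that, for every $b$ and every pattern $\pi$ for $b$, a uniform $u\in W$ satisfies*
$$\big|\Pr_u[f_{b,u}\text{ matches }\pi]-\Pr[G_b\text{ matches }\pi]\big|\le2^{-n/4}.$$

**Proof.** The first probability is a function of the independent sets $C_{\beta,w}$, and its expectation is the second probability. For each $u$, the pattern involves at most $t$ of these sets. Each set is involved for at most $t$ values of $u$. So Theorem 1 applies with $c_i\le t/|W|$ and $\sum_ic_i\le t$. The probability of a larger deviation is at most
$$2\exp(-2\cdot2^{-n/2}|W|/t^2)\le2\exp(-2\cdot2^{n/2}/q^8)\le2\exp(-2q^7).$$
There are at most $q^3(2^{n+1}+1)^t=\exp(O(q^3))$ pairs $(b,\pi)$. $\square$

We prove Theorem 6 for this $f$.

### 3.2. The upper bound

Let the hidden shift be $(v,b,u)$. Any queried element with value at least $2$ determines the shift. The algorithm keeps such an element and queries the optimum next. Until then, it reads the block $(0,0)$ in a fixed order. If $b=0$, the first value is already at least $2$. Otherwise the block carries a translate $C$ of $C_{b,u}$. Hence $\chi(C)=b$, and the element $(0,\chi(C),0)$ has value at least $2$.

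While reading, the algorithm has to remember the number of elements read and the positions of at most $21$ ones. There are at most $q(q+1)^{21}<q^{26}\le|W|$ such states. We encode them by elements $(0,0,w)$ with $w\ne0$. The algorithm alternately adds the next element of the block to its population, and queries the updated encoding element and keeps only that. Thus $2q+2\le m$ steps suffice.

### 3.3. The lower bound

Fix a deterministic memory-less algorithm $A$, and let $b$ be uniform in $B$. We first run $A$ on $G_b$. We stop after $t$ steps, or as soon as it chooses a query in $Y_b$.

*The set $Y_b$ is rarely reached.* Fix $b$ for the moment. Let each block outside $Y_b$ independently follow its distribution under $G_b$ with probability $\theta$, and the uniform distribution on $\mathcal C$ otherwise. Let $P_b(\theta)$ be the probability of reaching $Y_b$.

For $\theta=0$, we may fill the blocks in $Y_b$ uniformly as well. The first $t$ queries are then independent of $b$, and so $\mathrm E_bP_b(0)\le t/q^3$.

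We differentiate block by block, as in Russo's formula [12]. The contribution of a block to $P_b'(\theta)$ is the expectation, over the other blocks, of the difference between the averages of a test under the two distributions. By Lemma 8, this difference is at most $q^{-3}$ in absolute value. It is zero if the stopped run never queries the block, and whether this happens depends only on the other blocks. A run queries at most $t$ blocks, so $|P_b'(\theta)|\le tq^{-3}$. Hence
$$\mathrm E_bP_b(1)\le2t/q^3\le2/q\le1/8.$$

*Few ones are found.* Fix $b$. The blocks of $G_b$ are independent. By translation invariance, each element outside $Y_b$ has value $1$ with probability $c/q$. Suppose $i<q/(2c)$ elements of a block have been queried, all with value $0$. Then a new element of this block has value $1$ with conditional probability at most
$$\frac{c/q}{1-ic/q}\le\frac{2c}q.$$
So in expectation at most $2ct/q$ blocks reveal their first $1$ in this way. Every other block that reveals a $1$ has received at least $q/(2c)$ queries, and there are at most $2ct/q$ such blocks.

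Each block contains $c$ ones. With $\kappa:=n/(24\log q)$, the expected number of distinct ones found is thus at most $4c^2t/q\le\kappa/4$.

Call a run *sparse* if it makes $t$ steps outside $Y_b$ and finds at most $\kappa$ distinct ones. By Markov's inequality and the previous step, the run on $G_b$ for uniform $b$ is sparse with probability at least $1-1/8-1/4=5/8$.

*Transfer to the shift class.* A sparse run is determined by the steps in which a new $1$ is found. So for each $b$ there are at most $(t+1)^\kappa\le q^{3\kappa}=2^{n/8}$ sparse runs. Each of them occurs exactly when the function matches a certain pattern. By Lemma 9, the run on $f_{b,u}$ for uniform $(b,u)$ is sparse with probability at least
$$5/8-2^{n/8}2^{-n/4}\ge1/2.$$
A sparse run misses the optimum. Yao's principle gives $T_1(F_f)\ge t/2=\Omega(mn/\log m)$, which completes the proof of Theorem 6. $\square$

For $m\le2^{\sqrt n}$ we have $m\log m\le mn/\log m$. So Theorems 5 and 6 match in this range.

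**Corollary 10.** *For sufficiently large $n$ and $n\le m\le2^{\sqrt n}$,*
$$\sup\{T_1(F_f)\mid f:\{0,1\}^n\to\mathbb N,\ T_\infty(F_f)\le m\}=\Theta\Big(\frac{mn}{\log m}\Big).$$
*The same holds with $T_2$ in place of $T_\infty$.*

## 4. Hidden shifts vs. hidden permutations

Theorem 4 gives a polynomial loss on $n$ bits if the class is transitive and $|F|/|S|$ is polynomial. A separation in the spirit of Storch's [13] shows that neither condition can be dropped.

Let $2\le\ell\le n/2$. Write $|x|$ for the number of ones in $x$ and $e_i$ for the $i$th unit vector. For $z,y\in\{0,1\}^n$ with $|y|=\ell$, define
$$h_{z,y}(x):=\begin{cases}2n+1&\text{if }x\oplus z=y,\\2n-2+y_i&\text{if }x\oplus z=e_i,\\2(n-|x\oplus z|)&\text{otherwise.}\end{cases}$$
The class $H_\ell$ of all these functions arises from one function by hiding a shift and a permutation of the bits. It is transitive with $\lambda=\binom n\ell$. Its subclass $H_\ell^0$ with $z=0$ has fewer than $2^n$ members.

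**Theorem 11.** *We have $T_2(H_\ell)\le3n+2$ and*
$$T_1(H_\ell)\ge T_1(H^0_\ell)\ge\frac12\sqrt{\binom n\ell\Big/(4n+2)}.$$

**Proof.** For the upper bound, start anywhere, flip each bit once, and keep improvements. Within $n+1$ steps this reaches $z$ or the optimum. For $i=1,\dots,n$, move this element to $z\oplus e_i$, which reveals $y_i$. Then move the second element to $z\oplus1^n\oplus(y_1,\dots,y_i,0,\dots,0)$. It has distance at least $2$ from $z$, so the values distinguish the two elements. Finally, query $z\oplus y$.

For the lower bound, fix a deterministic memory-less algorithm, a time bound $t$, and $z=0$. There are $t(2n+1)$ states $(s,P)$ with $0\le s<t$ in which $P$ is empty or is a unit vector with one of its two possible values. From each of them, run the algorithm up to step $t$. Force it to keep its population at every query of a unit vector, and answer every other query $x$ by $2(n-|x|)$. These runs do not depend on $y$, and together they query at most $t^2(2n+1)$ elements.

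Suppose the true run first queries $y$ within $t$ steps. From the last state of the above kind before that query, it follows one of these runs. So at most $t^2(2n+1)$ choices of $y$ are found within $t$ steps. For $t=\big\lfloor\sqrt{\binom n\ell/(4n+2)}\big\rfloor$, this is at most half of all choices. The expected time for uniform $y$ is therefore at least $(t+1)/2$. $\square$

The gap is superpolynomial whenever $\binom n\ell$ is, and it is exponential for $\ell=\lfloor n/2\rfloor$.

## 5. Conclusions

On shift classes, memory beyond one element saves at most a factor $O(n)$ in queries. With a step counter and for $n\le m\le2^{\sqrt n}$, the worst-case memory-less cost of an $m$-query shift class is $\Theta(mn/\log m)$, and a second element already realizes this gap. Hiding a permutation of the bits as well allows exponential gaps.

Without a step counter, our bounds in the same range are $\Omega(mn/\log m)$ and $O(mn)$. Whether the counter is needed to save the logarithmic factor remains open.
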